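\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\X}{\mathbf X}
\newcommand{\Go}{G^\circ}
\newcommand{\hG}{\hat G}
\newcommand{\hGo}{\hat G^\circ}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cc}{\mathfrak c}

\title{\bf Gaussian and non-Gaussian limits for linear spectral statistics of the random matrix $S^{-1}T$ with $p\le n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

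\begin{abstract}
The study of general Fisher matrices leads to the product $S^{-1}T$, where $S$ is the $p\times p$ sample covariance matrix of $n$ observations and $T$ is non-random. Zheng, Bai and Yao (2013) proved a central limit theorem (CLT) for its linear spectral statistics when $p/n\to y\in(0,1)$, the test functions are analytic, and $T$ is non-negative definite and bounded, with a limiting spectral distribution other than the mass at zero. We treat all dimensions $1\le p\le n$ and non-zero Hermitian $T$ of any rank and signature, after an explicit scalar normalisation of $T$. The entries of the data are independent and standardised, with bounded fourth moments; they are real, or complex with $\E x^2=0$. If $n-p\to\infty$, however slowly, and a Lindeberg condition holds, we prove a CLT for smooth test functions, jointly over several matrices $T$ and with explicit mean and covariance. If $n-p$ is fixed, the normalised traces of powers of $T$ converge, and $T$ is real when the data are real, we find a universal limit built from the Bessel point process. For the trace, this limit is not Gaussian unless it vanishes. So the condition $n-p\to\infty$ in the CLT cannot be weakened.
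\end{abstract}

\section{Introduction}

Many test statistics of multivariate analysis are linear spectral statistics (LSS), that is, sums $\sum_jf(\lambda_j)$ over the eigenvalues of a random matrix. An early CLT in large dimension, for traces of powers of a Wishart matrix, is due to Jonsson (1982). Bai and Silverstein (2004) covered general sample covariance matrices and analytic $f$. Pan and Zhou (2008) relaxed their condition on the fourth moment, and Najim and Yao (2016) allowed both general fourth moments and smooth $f$. More recently, Liu et al.\ (2022) and Yin (2024) considered unbounded population spectra, and Ren et al.\ (2026) considered separable models.

For Fisher matrices, Zheng (2012) settled the case of equal population covariances. Unequal covariances require a CLT for $S^{-1}T$ with a non-random $T$, and the results above do not apply when $T$ is singular. This CLT was proved by Zheng, Bai and Yao (2013) and applied in Zheng, Bai and Yao (2014). It assumes that $p/n\to y\in(0,1)$ and that $T\ge0$ is bounded, with a limiting spectral distribution $H\ne\delta_0$.

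These assumptions exclude nearly square data, indefinite $T$, and $T$ of rank $o(p)$. Some special cases of what is excluded are known. D\"ornemann and Dette (2022) proved a CLT for diagonal entries of $S^{-1}$ when $p/n\to y<1$. For $T=I$ and fixed $n-p$, Tao and Vu (2010) proved that the largest eigenvalues of $S^{-1}$ have a universal limit, assuming a large number of moments. Vianna (2026) studied related hard-edge limits for ratios of square random matrices.

In this paper we show that the type of the limit is decided by $d=n-p$. When $d\to\infty$ we prove a CLT on the scale of the fluctuations, which may be as small as $d^{-1/2}$. When $d$ is fixed we identify the limit that replaces the Gaussian one.

For the CLT we replace multiples of the identity by the observations one at a time. This is a discrete form of the method of characteristics used by Huang and Landon (2019) and von Soosten and Warzel (2019). The difficulty is that $n$ steps are made, while the errors may depend on $d$ only. We also use the barrier argument of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). For fixed $d$ we follow the idea of Tao and Vu (2010) of projecting a few rows on the kernel of the others. The limit involves the ergodic random matrices of Olshanski and Vershik (1996); see Assiotis (2019) for their relation to the complex inverse Wishart law.

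Section~\ref{main} states the results. Sections~\ref{pf1} and~\ref{pf2} prove the two theorems, and Section~\ref{lemmas} collects three elementary lemmas.

\section{Main results}\label{main}

Let $\X=(x_1,\dots,x_n)$ be a $p\times n$ matrix with columns $x_t=(x_{tj})_{j\le p}$, where $1\le p=p_n\le n$ and $n\to\infty$. Put
\[
S=\frac1n\sum_{t=1}^nx_tx_t^*,\qquad d=n-p .
\]
Let $T$ be a non-random $p\times p$ Hermitian matrix. The eigenvalues $\lambda_1,\dots,\lambda_p$ of $S^{-1}T$ are real. In both theorems $S$ is invertible with probability tending to one, and the statistics may be defined arbitrarily otherwise. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

\begin{description}
\item[Assumption 1] The $x_{tj}$ are independent, with $\E x_{tj}=0$, $\E|x_{tj}|^2=1$ and $\sup_{n,t,j}\E|x_{tj}|^4<\infty$. Either they are real ($\kappa=2$), or they are complex with $\E x_{tj}^2=0$ ($\kappa=1$). We put $\beta_{tj}=\E|x_{tj}|^4-1-\kappa$.
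\item[Assumption 2] We have $d\to\infty$, and there are constants $c,C>0$ such that
\[
A=\frac ndT,\quad \sigma^2=\frac{\|A\|_2^2}d+\frac{|\tr A|^2}{d^2}
\qquad\text{satisfy}\qquad cd^{-1/2}\le\sigma\le C .
\]
\item[Assumption 2$^*$] The number $d\ge0$ is fixed, $T$ is real if $\kappa=2$, and $A=nT$ satisfies $\tr A^r\to\tau_r\in\R$ for every $r\ge1$.
\item[Assumption 3] With $A$ and $\sigma$ as in Assumption 2, for every $\ep>0$,
\[
\frac1{n^2\sigma^2}\sum_{t,j}(A^2)_{jj}\,\E\big[|x_{tj}|^4I(|x_{tj}|^2>\ep n\sigma)\big]\to0 .
\]
\end{description}

The bounds on $\sigma$ only fix a scale. Any $T\ne0$ can be multiplied by a scalar so that $\|A\|+\sigma=1$, and then they hold because $\sigma\ge\|A\|/\sqrt d$. Likewise, after scaling to $\|A\|_2+|\tr A|=1$, the limits $\tau_r$ exist along a subsequence. Since $\tr A^2\le d\sigma^2$ and $n\sigma\to\infty$, Assumption 3 holds if the $|x_{tj}|^4$ are uniformly integrable. It also holds whenever $p/n\to1$.

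Under Assumption 2 and for $z\in\C^+$, let $u=u(z)$ be the unique solution in $\C^+$ (Lemma~\ref{lemu}) of
\begin{equation}\label{equ}
u=z\Big(1-\frac1d\tr K\Big),\qquad K=K(z)=A(u-A)^{-1},
\end{equation}
and put $u(\bar z)=\overline{u(z)}$. With principal logarithms, define
\[
\phi_n(z)=\sum_j\log\Big(1-\frac{\lambda_j}z\Big),\qquad
\phi_n^0(z)=\tr\log\Big(I-\frac Au\Big)+d\Big(\frac uz-1-\log\frac uz\Big).
\]
Let $f$ be real with $f'\in C_c^\infty(\R)$. For $\phi$ holomorphic off $\R$ and of polynomial growth in $1/|\im z|$, put
\[
\langle f,\phi\rangle=\lim_{\eta\downarrow0}\frac1{2\pi i}\int f'(x)[\phi(x+i\eta)-\phi(x-i\eta)]\,dx .
\]
This equals $-\frac1{2\pi i}\oint f'\phi\,dz$ when $f$ is analytic near an interval outside which $\phi$ is holomorphic. Since $\langle f,\phi_n\rangle=\sum_j[f(\lambda_j)-f(0)]$, the centred LSS is
\[
X_n(f,T)=\sum_j[f(\lambda_j)-f(0)]-\langle f,\phi_n^0\rangle .
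\]
To describe its mean and covariance, set
\begin{align*}
\ell(B_1,B_2)&=-\log\Big(1-\frac1n\tr(I+B_1)(I+B_2)\Big),\\
\ell_2(B_1,B_2)&=\ell(B_1,B_2)-\ell(B_1,0)-\ell(0,B_2)+\ell(0,0).
\end{align*}
If $K$, $K_1$, $K_2$ belong to the pairs $(T,z)$, $(T_1,z_1)$, $(T_2,z_2)$, let
\begin{align}
\mm(z)&=-\frac{\kappa-1}2\big[\ell(K,K^\top)-\ell(0,0)\big]-\frac1{2n^2}\sum_{t,j}\beta_{tj}(2K_{jj}+K_{jj}^2),\label{mean}\\
\cc_{12}(z_1,z_2)&=\ell_2(K_1,K_2)+(\kappa-1)\ell_2(K_1,K_2^\top)+\frac1{n^2}\sum_{t,j}\beta_{tj}(K_1)_{jj}(K_2)_{jj}.\label{cov}
\end{align}
Our first result is the CLT.

\begin{thm}\label{thm1}
Let Assumption 1 hold, and let each of $T_1,\dots,T_l$ satisfy Assumptions 2 and 3. Let $f_1,\dots,f_l$ be real functions with $f_i'\in C_c^\infty(\R)$.
\begin{enumerate}
\item[(a)] The numbers
\[
\frac{\langle f_i,\mm_i\rangle}{\sigma_i}\qquad\text{and}\qquad\frac{\langle f_i\otimes f_j,\cc_{ij}\rangle}{\sigma_i\sigma_j}
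\]
are bounded, the second bracket being taken in each variable. Along any subsequence on which they converge, $(X_n(f_i,T_i)/\sigma_i)_{i\le l}$ converges weakly to the Gaussian vector with the limits as means and covariances.
\item[(b)] If $\|A_i\|$ is bounded, there is a constant $R$ such that the spectrum of $S^{-1}T_i$ lies in $[-R,R]$ with probability tending to one. Part (a) then applies to every $f_i\in C^\infty(\R)$.
\end{enumerate}
\end{thm}

When $p/n\to1$, the normalisation places the test function at the top of the spectrum. For example, $T=(d/n)^2I$ then satisfies Assumption 2, while $T=I$ does not.

Next let $d$ be fixed. Gaussian matrices below have independent standard entries, real if $\kappa=2$ and complex if $\kappa=1$. Let $\zeta_1^L\le\zeta_2^L\le\cdots$ be the eigenvalues of $L\Gamma\Gamma^*$, where $\Gamma$ is Gaussian of size $(L-d)\times L$. As $L\to\infty$, any finite number of them converge jointly in law to the first points $0<\zeta_1\le\zeta_2\le\cdots$ of the Bessel process (Ram\'irez and Rider, 2009, Theorem 1).

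Let $\mathcal H$ be an infinite Hermitian random matrix, real if $\kappa=2$ and independent of $(\zeta_a)$, such that
\begin{equation}\label{laplace}
\log\E\exp\tr(B\mathcal H)=\sum_{r\ge1}\frac{\kappa^{r-1}}r\,\tau_r\tr B^r
\end{equation}
for small finitely supported Hermitian $B$ over the same field. Such a matrix exists. Indeed, if $g$ is Gaussian with $p$ columns, then $gAg^*$ satisfies \eqref{laplace} with $\tr A^r$ in place of $\tau_r$. As $|\tr A^r|\le C^r$, its corners converge in law.

\begin{thm}\label{thm2}
Let Assumptions 1 and 2$^*$ hold. The matrix $\mathcal M=(\mathcal H_{ab}/\sqrt{\zeta_a\zeta_b})_{a,b\ge1}$ is almost surely Hilbert--Schmidt with summable diagonal. Jointly for finitely many real $f\in C^2(\R)$,
\[
\sum_j[f(\lambda_j)-f(0)]\ \Longrightarrow\ f'(0)\sum_a\frac{\mathcal H_{aa}}{\zeta_a}+\tr\check f(\mathcal M),
\]
where $\check f(x)=f(x)-f(0)-f'(0)x$. If $f(x)=x$ and $(\tau_1,\tau_2)\ne(0,0)$, the limit has an infinite moment of order $2d+2$.
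\end{thm}

The two theorems together give an exact criterion.

\begin{prop}
Let Assumption 1 hold, with $|x_{tj}|^4$ uniformly integrable and $\inf\E|x_{tj}|^4>1$. Let $T\neq0$ be any sequence of Hermitian matrices, real if $\kappa=2$. Then $\tr S^{-1}T$ can be centred and scaled to converge to $N(0,1)$ if and only if $n-p\to\infty$.
\end{prop}

\begin{proof}
If $d\to\infty$, scale to $\|A\|+\sigma=1$. By \eqref{cov}, the variance for $f(x)=x$ is $\kappa\sigma^2+n^{-2}\sum\beta_{tj}A_{jj}^2$. It is at least $c\sigma^2$, because $\beta_{tj}\ge c-\kappa$ and $\sum_jA_{jj}^2\le n\sigma^2$. If $d\not\to\infty$, Assumption 2$^*$ holds with $(\tau_1,\tau_2)\ne0$ along a subsequence after scaling. The limit is then neither constant nor Gaussian, and the convergence of types theorem applies.
\end{proof}

For polynomials, the CLT extends to non-Hermitian $T$.

\begin{prop}
Let Assumption 1 hold with $|x_{tj}|^4$ uniformly integrable. Theorem~\ref{thm1}(a) holds for real polynomials $f_i$ and arbitrary complex matrices $T_i$ that satisfy Assumption 2 and have $\|A_i\|$ bounded. Here $u\sim z$ at infinity, brackets are integrals over a large circle, and covariances are taken without conjugation. The family $(T_i)$ is taken to be closed under adjoints, so that these covariances determine the limit.
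\end{prop}

\begin{proof}
Write $A=A'+iA''$ with Hermitian $A',A''$, and put $A_t=A'+tA''$. For $f(x)=x^r$, the statistic, its centring, its mean and its covariances are homogeneous polynomials of degree $r$ in $A$. By Lagrange interpolation, their values at $t=i$ are one fixed linear combination of their values at $t=0,\dots,r$. For these $t$ we have $\|A_t\|\le C$ and $\sigma(A_t)\le C\sigma(A)$. Apply Theorem~\ref{thm1} jointly to the non-zero matrices $A_t/(\|A_t\|+\sigma(A_t))$ and use homogeneity.
\end{proof}

\subsection{Relation between Theorem \ref{thm1} and the CLT in Zheng, Bai and Yao (2013)}

Under the assumptions of Theorem 2.2 of that paper, $\|A\|$ is bounded, $\sigma$ is of order one, $\beta_{tj}=0$, and their Lindeberg condition implies Assumption 3. Let $s_n^0$ be the Stieltjes transform of their centring distribution $F^{y_n,H_n}$. Their equation (2.6) is \eqref{equ} with
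\[
u(z)=\frac{z(1+y_nzs_n^0(z))}{1-y_n},\qquad y_n=\frac pn .
\]
Differentiation gives $(\phi_n^0)'=\tr K/z$, so $\phi_n^0(z)=p\int\log(1-x/z)\,dF^{y_n,H_n}(x)$. Hence $X_n(f,T)$ is their statistic, with $f$ extended smoothly to $\R$. For a single $T$, equation \eqref{equ} also gives
\[
\frac{\partial^2\ell_2(K(z_1),K(z_2))}{\partial z_1\partial z_2}=\frac{u'(z_1)u'(z_2)}{(u(z_1)-u(z_2))^2}-\frac1{(z_1-z_2)^2}.
\]
After integration by parts, \eqref{mean} and \eqref{cov} become their integrals (2.7) and (2.8), with $\kappa=2$ read as the case of real data and real $T$. For $\beta_{tj}\ne0$, our formulas need neither the extra limits assumed in their Proposition 2.1 nor the diagonal $T$ of their Proposition 2.2.

For $A=e_1e_1^*$, real data and $\beta_{tj}=\beta$, the limiting variance of $\sigma^{-1}\tr S^{-1}T$ is $2+\beta(1-y)$ when $p/n\to y$. For $y<1$ this is the value found by D\"ornemann and Dette (2022).

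\section{Proof of Theorem \ref{thm1}}\label{pf1}

We split $M_n=\phi_n-\phi_n^0$ into a martingale $M_n^1$ and a remainder $M_n^2$. We prove a CLT for $M_n^1$, a bound on $M_n$ near the real axis, and a law of large numbers for $M_n^2$.

Let $z$ lie in a bounded part of $\C^+$ and put $\eta=\im z$; the lower half-plane is reached by conjugation. The letter $\La$ denotes a bound of the form $C\eta^{-r}\ge1$, with $C$ and $r$ independent of $n$ and $z$. It may change from line to line.

For $0\le m\le n$ put $s=n-m$, $k=s+d$ and $W_m=\sum_{t\le m}x_tx_t^*$. Thus $k$ decreases from $n+d$ to $d$. Define
\[
G_m=\Big(\frac{W_m}b+s-\frac{nA}u\Big)^{-1},\qquad b=\frac{du}{nz},\qquad\delta_m=b+\tr G_m-1 .
\]
Then $G_0=(I+K)/n$, and $\delta_0=0$ by \eqref{equ}. A superscript $\circ$ marks the same objects for $A=0$ and $u=z=i$, so $\Go_m=(nW_m/d+s)^{-1}$. Put $D_m=G_m-\Go_m$.

In step $m$ we write $x=x_m$ and $\xi(B)=x^*Bx-\tr B$. Symbols without an index refer to time $m-1$, $\Delta$ is the increment, and $\E_{m-1}$ is the conditional expectation given $x_1,\dots,x_{m-1}$. The Sherman--Morrison formula gives
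\begin{equation}\label{step}
\Delta G=G\hG-\frac{\hG xx^*\hG}{\omega},\qquad\hG=G(I-G)^{-1},\qquad\omega=\omega_m=b+x^*\hG x .
\end{equation}
Let $\varsigma=\im u/|u|\ge1/\La$ and $\HH=\{w:\im(w/u)\le\frac1{64}\im(1/u)\}$. This half-plane contains $[\frac1{64},\infty)$, and $|w|\ge\varsigma/64$ on it.

We stop the process by means of \emph{runs}. A run imposes conditions at each time $m$, depending on $x_1,\dots,x_m$ only. Step $m$ is \emph{active} if the conditions hold at all earlier times, and the run \emph{survives} if they hold at all times. Estimates and sums refer to active steps only. The indicator $\chi=\chi_m$ equals one if step $m$ is active and the denominators in use, such as $\omega$, satisfy their conditions.

\subsection{A priori estimates}

\begin{lem}\label{lemdelta}
Allow $A=0$. Consider a run whose conditions include
\begin{equation}\label{cond1}
\omega_m\in\HH,\qquad|\delta_m|\le\varsigma d/(4k),
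\end{equation}
and imply
\begin{equation}\label{cond2}
\|\Go\|\le\frac\La k,\qquad\Big\|G^2-\frac Gk\Big\|_2\le\frac{\La\sqrt d}{k^2},\qquad\Big|\tr G^2-\frac1k\Big|\le\frac{\La\sqrt d}{k^{3/2}} .
\end{equation}
If $d\ge\La$, then $\|G\|+\|G\|_2^2\le\La/k$ and $\PP_{m-1}(\omega\notin\HH)\le\La k^{-8}$. Moreover,
\[
\E\chi_m|\delta_m|^2\le\La k^{-2},\qquad\PP\big(\max_m\chi_mk|\delta_m|>t\big)\le\La t^{-2}.
\]
In particular, \eqref{cond1} fails at the end of some active step with probability at most $\La d^{-2}$.
\end{lem}

\begin{proof}
Since $\im u\ge\eta$, we have
\[
\im(uG^{-1})=\eta(\Go)^{-1}+s(\im u-\eta)\ge k'\im u,\qquad k'=\max(s,k/\La).
\]
Hence $\|G\|\le\La/k$. Now use $-\im(G/u)=|u|^{-2}G\im(uG^{-1})G^*$, together with $\tr G=1+\delta-b$ and $\im(b/u)<0$. This gives
\begin{equation}\label{ward}
\|G\|_2^2\le(1+|\delta|/\varsigma)/k' .
\end{equation}
Put $a=\tr G\hG$ and $\tilde\omega=\E_{m-1}\omega=1+\delta+a$. For $d\ge\La$, both $\|G\|$ and $|a|$ are at most $\varsigma d/(4k)$. The variable $-\im(\omega/u)$ has the form $b'+x^*Nx$ with $b'>0$ and $0\le N\le\La/k$, and its mean is at least $-\frac12\im(1/u)$. Lemma~\ref{lemq}(b) gives the bound on $\PP_{m-1}(\omega\notin\HH)$. With Lemma~\ref{lemq}(a) we get
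\begin{equation}\label{inv}
\E_{m-1}|\chi/\omega-1/\tilde\omega|^2\le\La/k .
\end{equation}

Let $a'=\tr\hG^2/\tilde\omega$. From \eqref{step} and $\hG=G+G\hG$ we obtain the identity
\[
\delta_m=\Big(1+\frac a{\tilde\omega}\Big)\delta-\epsilon,\qquad
\epsilon=\frac{\tr G(\hG^2-a\hG)}{\tilde\omega}+\frac{\xi(\hG^2-a'\hG)}\omega .
\]
By \eqref{cond2}, $a$ and $a'$ equal $1/k+O(\La\sqrt d\,k^{-3/2})$. So $\hG^2-a\hG$ and $\hG^2-a'\hG$ have Frobenius norm at most $\La\sqrt d\,k^{-2}$. By \eqref{inv},
\[
|\E_{m-1}\chi\epsilon|\le\La\sqrt d\,k^{-5/2},\qquad\E_{m-1}\chi|\epsilon|^2\le\La dk^{-4}.
\]
By \eqref{ward}, $|a/\tilde\omega|\le\rho_m:=(1+Cd/k)/k'$ with an absolute constant $C$. Therefore $Y_m=\chi_m(n-m+d)^2|\delta_m|^2$ satisfies
\[
\E_{m-1}Y_m\le(1+\rho_m-1/k)^2(1+\sqrt d\,k^{-3/2})Y_{m-1}+\La\sqrt d\,k^{-3/2}.
\]
For $s\ge d$ we have $0\le\rho_m-1/k\le Cd/k^2$, and the sum of $\rho_m$ over $s<d$ is at most $C(1+\log\La)$. Also $\sum\sqrt d\,k^{-3/2}\le C$. Lemma~\ref{lemY} finishes the proof.
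\end{proof}

Let us check \eqref{cond2} for $A=0$, assuming $\|\Go\|\le C/k$ and $|\delta^\circ|\le d/k$. Put $J=s\Go$, and let $P$ be the projection on $\ker W_m$. Then $P\le J\le I$, $\operatorname{rank}P\ge s-d$ and $\tr\Go=1+O(d/k)$. Hence
\begin{equation}\label{ref1}
\tr\Go(I-J)\le\tr\Go(I-P)\le Cd/k .
\end{equation}
Since $k(\Go)^2-\Go=d(\Go)^2-\Go(I-J)$, it follows that
\begin{equation}\label{ref2}
\|(\Go)^2-\Go/k\|_1\le Cd/k^2,\qquad\|(\Go)^2-\Go/k\|_2\le C\sqrt d/k^2 .
\end{equation}
These bounds imply \eqref{cond2}.

\begin{lem}\label{lemmin}
Under Assumption 1, if $d\to\infty$, then $\PP(W_n\ge cd^2/n)\to1$. The constant $c>0$ depends only on the bound on the fourth moments.
\end{lem}

\begin{proof}
Let $d'=\lfloor\ep d\rfloor$ and $n'=p+d'$. Apply Lemma~\ref{lemdelta} with $A=0$ and $(n',d')$ in place of $(n,d)$, up to time $p$. There $\|\Go\|\le1/s\le2/k$ holds trivially. With probability tending to one we get
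\[
\tr(W_p+d'^2/n')^{-1}\le\varphi:=2n'/d' .
\]
Suppose that $H>0$ and $\tr H^{-1}\le\varphi$. By the Paley--Zygmund and Markov inequalities, there are $c_1>0$ and $C_1\ge1$ such that a new column satisfies
\[
x^*H^{-2}x\ge\tfrac12\tr H^{-2},\qquad1+x^*H^{-1}x\le C_1\varphi
\]
with probability at least $c_1$. In that case, adding $xx^*$ lowers the trace of the inverse by at least $\tr H^{-2}/(2C_1\varphi)$. Subtracting $(4C_1\varphi)^{-1}I$ afterwards keeps the matrix positive and raises this trace by at most the same amount. If the event fails, we only add $xx^*$.

Among the last $d$ columns there are at least $c_1d/2$ successes with probability tending to one. Then $W_n\ge(d'/n')(c_1d/(16C_1)-d')$, and it remains to take $\ep$ small.
\end{proof}

Put $\Theta_m=n(\Go_m)^{1/2}A(\Go_m)^{1/2}$. Then $\Theta_0=A$, and $\Theta_n$ has the eigenvalues $\lambda_j$.

\begin{lem}\label{lemgood}
For every $\ep>0$ there is $C_0$ such that, for large $n$, the following hold at all times on an event $\Omega$ of probability at least $1-\ep$:
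\begin{equation}\label{good}
\begin{gathered}
\omega^\circ\ge\tfrac1{64},\qquad\|\Go\|+|\delta^\circ|\le C_0/k,\\
\|\Theta\|_2\le C_0\sigma\sqrt d,\qquad|\tr\Theta|+k|\tr\Go\Theta|\le C_0\sigma d .
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
The bound on $\|\Go\|$ is trivial for $s\ge d/2$. For $s<d/2$ it follows from Lemma~\ref{lemmin} applied to the first $p+\lfloor d/2\rfloor$ columns. Lemma~\ref{lemdelta} gives the rest of the first line.

Run under the first line and drop the superscript $\circ$. In steps that end with $s\ge2d$, require also $x^*Px\ge\frac1{32}\operatorname{rank}P$. By Lemma~\ref{lemq}(b) this fails with total probability at most $Ce^{-cd}$. It ensures that $\operatorname{rank}P=s-d$ for $s\ge2d$. Let $\mu=n\tr(PA)/(s-d)$ for $s\ge2d$, let $\mu=0$ otherwise, and put
\[
Y=\|\Theta\|_2^2+(\tr\Theta)^2/d+\mu^2/d .
\]
Then $Y_0\le Cd\sigma^2$. We claim that
\begin{equation}\label{GT}
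|\tr G\Theta|\le C\sqrt{dY}/k .
\end{equation}
For $s<2d$ this is the Cauchy--Schwarz inequality. For $s\ge2d$, use $\tr GP\Theta=(s-d)\mu/s^2$ and the bound $\|G(I-P)\|_2\le C\sqrt d/k$ from \eqref{ref1}.

By \eqref{step}, $G_m=G^{1/2}(I+F)G^{1/2}$, where $F=\hG-Nxx^*N/\omega$ and $N=(\hG+\hG^2)^{1/2}$. Thus
\[
\Delta\tr\Theta=\tr F\Theta,\qquad\Delta\|\Theta\|_2^2=2\tr F\Theta^2+\tr(F\Theta)^2 .
\]
For a Hermitian $B$ known at time $m-1$, put $v(B)=|\tr GB|+\|B\|_2/k$. Lemma~\ref{lemq}(a) and \eqref{inv} give
\[
\E_{m-1}\chi|\tr FB|^2\le Cv(B)^2,\qquad|\E_{m-1}\chi\tr FB|\le Ck^{-1/2}v(B).
\]
Here $v(\Theta)\le C\sqrt{dY}/k$ and $v(\Theta^2)\le CY/k$. Moreover,
\[
\E_{m-1}\chi\tr(F\Theta)^2\le\tr(\hG\Theta)^2+C\E_{m-1}(x^*N\Theta Nx)^2\le CdY/k^2 .
\]
In steps that end with $s\ge2d$,
\[
\Delta\mu=-\frac{x^*Bx}{(\operatorname{rank}P-1)\,x^*Px},\qquad B=nPAP-\mu P .
\]
As $\tr B=0$ and $\|B\|_2\le s\|\Theta\|_2$, we get $\E_{m-1}\chi(\Delta\mu)^2\le CY/k^2$ and $|\E_{m-1}\chi\Delta\mu|\le C\sqrt Yk^{-3/2}$. Altogether,
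\[
\E_{m-1}\chi Y_m\le(1+Ck^{-3/2}+Cdk^{-2})Y_{m-1}.
\]
Lemma~\ref{lemY} and \eqref{GT} give the second line of \eqref{good}.
\end{proof}

From now on every run includes \eqref{cond1} and \eqref{good}, and constants may depend on $C_0$. The definitions give
\begin{equation}\label{D}
D=(\Go)^{1/2}(u-V)^{-1}V(\Go)^{1/2},\qquad V=(u-z)(I-J)+\Theta .
\end{equation}
We have $\|(u-V)^{-1}\|\le1/\eta$, because $u-V=z(I-J)+uJ-\Theta$. By \eqref{ref1} and $|u-z|\le\La\sigma$, both $V(\Go)^{1/2}$ and $(\Go)^{1/2}V$ have Frobenius norm at most $\La\sigma\sqrt{d/k}$. By \eqref{ref1}, \eqref{ref2} and \eqref{good}, $|\tr(\Go)^2V|\le\La\sigma d/k^2$. Since $u(u-V)^{-1}V=V+V(u-V)^{-1}V$, we conclude that
\begin{equation}\label{Dbound}
\|D\|_2\le\La\sigma\sqrt d/k,\qquad|\tr D\Go|\le\La\sigma d/k^2 .
\end{equation}
Together with \eqref{ref2} and $\|G\|\le\La/k$, this verifies \eqref{cond2}. So Lemma~\ref{lemdelta} applies. For $\hat D=\hG-\hGo$ we have $\|\hat D-D\|_2\le\La\|D\|_2/k$.

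We can now decompose $M_n$. On survival, $H_m=uG_m^{-1}$ has positive definite imaginary part. Integrate the derivative of $\tr\log$ along the segments from $H_{m-1}$ to $H_{m-1}-u$ to $H_m$. This gives
\[
\Delta\tr\log H=\log\omega-\log b-\tr\log(I+\hG).
\]
The logarithms are principal, since $1$, $b$ and $\omega$ all lie in the half-plane $\im(w/u)<0$. At the end points,
\begin{align*}
\tr\log H_n&=\log\det(nW_n/d)+p\log z+\phi_n(z),\\
\tr\log H_0&=p\log(nu)+\tr\log(I-A/u).
\end{align*}
Sum over $m$, subtract the same identity for $A=0$, and put $\psi(t)=\log(1+t)-t$. On survival we obtain $M_n=M_n^1+M_n^2$, where
\begin{align*}
M_n^1&=\sum_m\gamma_m,\qquad\gamma_m=\xi(\hat D),\\
M_n^2&=\sum_m\Big\{\chi\big[\psi(\omega-1)-\psi(\omega^\circ-1)\big]-\tr\psi(\hG)+\tr\psi(\hGo)\Big\}.
\end{align*}

\subsection{Finite-dimensional convergence of $M_n^1(z)$}\label{fidi}

Fix finitely many pairs $(T,z)$, so that $\La$ is a constant. For real data include also $(T^\top,z)$, whose matrix is $G^\top$. Run under the conditions of all these pairs, and add the conditions $|\delta_m|\le C_1/k$.

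By Lemmas~\ref{lemdelta} and~\ref{lemgood}, the run survives with probability close to one when $C_0$ and $C_1$ are large. Errors that vanish for all fixed $C_0,C_1$ still vanish if these constants grow slowly enough. We may therefore argue as if the survival probability tends to one.

\begin{thm}\label{thmfidi}
Along any subsequence on which the numbers $\cc_{ij}(z_i,z_j)/(\sigma_i\sigma_j)$ converge for the chosen pairs and their conjugates, the variables $M_n^1(z_i)/\sigma_i$ converge jointly to centred Gaussian variables with these limiting covariances.
\end{thm}

\begin{proof}
\emph{Step 1: increments.} Let $B$ be $\Go$ or one of the matrices $D$. Put $e_B=k^{-1/2}$ in the first case and $e_B=\sigma\sqrt d/k$ in the second. Then $\|B\|_2\le Ce_B$ and $e_B\ge c/k$. By \eqref{step},
\[
\Delta B=N_B-Z_B/\omega_B+R_B .
\]
For $B=\Go$ we take $N_B=\Go\hGo$, $Z_B=\hGo xx^*\hGo$, $\omega_B=\omega^\circ$ and $R_B=0$. For $B=D$ we take $\omega_B=\omega$ and
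\[
N_B=G\hG-\Go\hGo,\qquad Z_B=\hat Dxx^*\hG+\hGo xx^*\hat D,\qquad R_B=\frac{\omega-\omega^\circ}{\omega\omega^\circ}\hGo xx^*\hGo .
\]
We have $\|N_B\|_2\le Ce_B/k$ and $\|N_B-\E_{m-1}Z_B\|_2\le Ce_B/k^2$. Let $F$ be known at time $m-1$, with $\|F\|_2\le1$. Lemma~\ref{lemq}(a) and the Cauchy--Schwarz inequality give
\[
\E_{m-1}\|Z_B\|_2^2\le\frac{Ce_B^2}k,\qquad\E_{m-1}|\tr FZ_B|^2+\E_{m-1}\|\diag Z_B\|_2^2\le\frac{Ce_B^2}{k^2}.
\]
Also $\|\hGo xx^*\hGo\|_2/\omega^\circ\le C/k$ and $\E_{m-1}|\omega-\omega^\circ|^2\le Ce_D^2$. Hence
\[
\E_{m-1}\chi\|R_B\|_2^2\le Ce_B^2/k^2,\qquad\E_{m-1}\chi|\tr FR_B|\le Ce_Bk^{-3/2}.
\]
Since $\E_{m-1}|\chi/\omega_B-1|^2\le C/k$, it follows that
\begin{equation}\label{incr}
\|\E_{m-1}\chi\Delta B\|_2\le\frac{Ce_B}{k^{3/2}},\qquad
\E_{m-1}\chi\big(|\tr F\Delta B|^2+\|\diag\Delta B\|_2^2\big)\le\frac{Ce_B^2}{k^2}.
\end{equation}
Summing the drift and the martingale part separately, we get
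\begin{equation}\label{diag}
\E\chi_m\|\diag(B_m-B_0)\|_2^2\le Ce_B^2/k .
\end{equation}

Let $B'$ be a second such matrix. The bounds above show that $\chi\tr\Delta B\Delta B'$ equals $\chi\tr Z_BZ_{B'}/(\omega_B\omega_{B'})$, up to an $L^1$ error $Ce_Be_{B'}k^{-3/2}$. The trace $\tr Z_BZ_{B'}$ is a sum of products of two quadratic forms in $x$. In each product, the matrix of one form has a factor $\hG$ or $\hGo$, of operator norm at most $C/k$. With the same error we may replace that form by its mean, and then replace $\chi/(\omega_B\omega_{B'})$ by $1$. What is left has $L^2$ norm at most $Ce_Be_{B'}/k$.

For two pairs, with matrices $G_{(1)},G_{(2)}$, and with $G_{(0)}=\Go$, put $q_{ab}=\tr G_{(a)}G_{(b)}$. We need the following traces $\tr BB'$:
\[
q=q_{00},\qquad\alpha_i=q_{i0}-q_{00},\qquad h=q_{12}-q_{10}-q_{02}+q_{00}.
\]
By \eqref{incr} and the last paragraph, their increments multiplied by $\chi$ are the same combinations of the squares $q_{ab}^2$, up to two errors:
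\begin{equation}\label{errors}
\begin{gathered}
\text{a martingale difference of $L^2$ norm at most }Ce_Be_{B'}/k,\\
\text{and a term of $L^1$ norm at most }Ce_Be_{B'}k^{-3/2}.
\end{gathered}
\end{equation}

\emph{Step 2: solution of the recursion.} We show that
\begin{equation}\label{sums}
\sum_m\alpha_i=\ell(K_i,0)-\ell(0,0)+o_P(\sigma_i),\qquad\sum_mh=\ell_2(K_1,K_2)+o_P(\sigma_1\sigma_2).
\end{equation}
By \eqref{ref2} and \eqref{Dbound}, the vector
\[
v=(v_0,v_1,v_2,v_3)=\frac{k^2}d\Big(q-\frac1k,\ \frac{\alpha_1}{\sigma_1},\ \frac{\alpha_2}{\sigma_2},\ \frac h{\sigma_1\sigma_2}\Big)
\]
is bounded. Step 1 gives $\Delta v=dk^{-2}\Psi(v)+\text{error}$, where
\begin{gather*}
\Psi_0=v_0^2,\qquad\Psi_i=v_i(2v_0+\sigma_iv_i)\quad(i=1,2),\\
\Psi_3=v_3(2v_0+2\sigma_1v_1+2\sigma_2v_2+\sigma_1\sigma_2v_3)+2v_1v_2 .
\end{gather*}
By \eqref{errors} and Doob's inequality, the partial sums of the errors in $v_3$ are uniformly $O_P(d^{-1/2})$ over the whole run. For the other components this holds on $s\le Ld$, for each fixed $L$.

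Let $\theta_{ab}=\frac1n\tr(I+K_a)(I+K_b)$, with $K_0=0$. The functions $\tilde q_{ab}(m)=\theta_{ab}/(n-m\theta_{ab})$ satisfy $\tilde q_{ab}'=\tilde q_{ab}^2$ and $\tilde q_{ab}(0)=q_{ab}(0)$. Their integrals over $[0,n]$ are $\ell(K_a,K_b)$. The vector $\tilde v$ formed from them solves $\tilde v'=dk^{-2}\Psi(\tilde v)$. It is bounded: $|\tilde v_0|\le2$ by direct calculation, and the other components are bounded by \eqref{theta}, which also gives $|n-m\theta|\ge ck$.

Note that $\sum dk^{-2}\le C$. If $n/d$ is bounded, Gronwall's inequality gives $\max|v-\tilde v|=o_P(1)$, and \eqref{sums} follows. By passing to subsequences, it remains to treat $n/d\to\infty$.

The steps with $s>Ld$ have total weight $\sum dk^{-2}\le C/L$. So they contribute $O(1/L)$ to the normalised sums in \eqref{sums}, and they change $\tilde v$ and $v_3$ by $O(1/L)+o_P(1)$. Initially $v_0=o(1)$ and $v_i=\tr K_i/(\sigma_id)+o(1)$. Thus it suffices to show that, at $s=Ld$,
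\begin{equation}\label{init}
s^2q=s-d+O(d/L),\qquad s^2\alpha_i=\tr K_i+O(\sigma_idL^{-1/2})+o(\sigma_id)
\end{equation}
with probability tending to one and with constants independent of $L$. Indeed, we then apply Gronwall's inequality from that time on and let $L\to\infty$.

At $s=Ld$ we have $p-m=(L-1)d$. Apply Lemma~\ref{lemmin} to the transpose of $(x_1,\dots,x_m)$. With probability tending to one, $\operatorname{rank}P=s-d$ and $J'=J-P$ has norm at most $C/L$. Also
\[
\tr J'=s(1-d/n+\delta^\circ)-(s-d)=d+o(d).
\]
So $\tr J'^2\le Cd/L$. Since $s^2q=\tr J^2$, the first claim in \eqref{init} follows.

For the second claim, drop the index $i$. By \eqref{D},
\[
s^2\alpha=s\tr D-\tr\big[J(I-J)(u-V)^{-1}V\big].
\]
Here $s\tr D=s(\delta-\delta^\circ)+s\tr K/n=o(\sigma d)$. Next,
\[
(u-V)^{-1}V=\Big(\frac uz-1\Big)I-\frac uz(u-V)^{-1}\big[(u-z)J-\Theta\big].
\]
We have $\tr J(I-J)=d+O(d/L)+o(d)$ and $d(1-u/z)=\tr K$. The remaining term is at most
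\[
C\big(\sigma\tr J'^2+\|\Theta\|_2\|J'\|_2\big)\le C\sigma dL^{-1/2}.
\]
This proves \eqref{init}, and hence \eqref{sums}.

\emph{Step 3: the martingale CLT.} Recall that $D_0=K/n$. Lemma~\ref{lemq}(a), \eqref{diag} and \eqref{sums} give
\[
\sum_m\E_{m-1}\gamma_m(z_1)\gamma_m(z_2)=\cc_{12}(z_1,z_2)+o_P(\sigma_1\sigma_2).
\]
It remains to verify the Lindeberg condition
\begin{equation}\label{lind}
\sum_m\E|\gamma_m|^2I(|\gamma_m|>\ep\sigma)=o(\sigma^2).
\end{equation}
We check it separately for three parts of $\gamma_m$. The fourth moments of the off-diagonal parts sum to at most $C\sum e_D^4\le C\sigma^4/d$. By \eqref{diag}, the parts $\xi(\diag(\hat D-D_0))$ have total variance at most $C\sigma^2/d$.

The last part is $n^{-1}\sum_jK_{jj}(|x_{mj}|^2-1)$, where $|K_{jj}|^2\le C\min(1,(A^2)_{jj})$. Truncate its summands at $\ep'\sigma$ and recentre them. By Assumption 3, the discarded pieces have total variance $o(\sigma^2)$. The fourth moments of the truncated sums add up to at most $C(\ep'^2+1/n)\sigma^4$. Letting $\ep'\to0$ proves \eqref{lind}.
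\end{proof}

\subsection{Tightness of $M_n(z)$}

\begin{thm}\label{thmtight}
With $\Omega$ as in Lemma~\ref{lemgood}, $\E|M_n(z)|I_\Omega\le\La\sigma$.
\end{thm}

\begin{proof}
For real $\lambda$ we have $|\log(1-\lambda/z)+\lambda/z|\le\lambda^2/\eta^2$, and likewise with $u$ in place of $z$. By \eqref{good}, $|M_n|\le\La d$ on $\Omega$. As $\sigma\ge cd^{-1/2}$, this settles the case $d\le\La$. Otherwise run under \eqref{cond1} and \eqref{good}. By Lemma~\ref{lemdelta}, the part of $\Omega$ on which the run fails contributes at most $\La/d\le\La\sigma$.

By \eqref{Dbound}, $\E|M_n^1|^2\le\La\sum\sigma^2d/k^2\le\La\sigma^2$. Put $\varrho=|\omega-1|+|\omega^\circ-1|$. On active steps,
\[
\E\varrho^2\le\La/k,\qquad\E|\omega-\omega^\circ|^2\le\La\sigma^2d/k^2 .
\]
Since $\HH$ is convex and $|\psi'(w-1)|\le\La|w-1|$ on it,
\[
\chi|\psi(\omega-1)-\psi(\omega^\circ-1)|\le\La\varrho\,|\omega-\omega^\circ| .
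\]
Also $|\tr\psi(\hG)-\tr\psi(\hGo)|\le C\|\hat D\|_2(\|\hG\|_2+\|\hGo\|_2)$. So the $m$-th summand of $M_n^2$ has $L^1$ norm at most $\La\sigma\sqrt d\,k^{-3/2}$. These bounds sum to at most $\La\sigma$.
\end{proof}

\subsection{Convergence of $M_n^2(z)$ and end of the proof}

\begin{thm}\label{thmmean}
For fixed $z$ and the run of Section~\ref{fidi}, $M_n^2(z)=\mm(z)+o_P(\sigma)$.
\end{thm}

\begin{proof}
We compare $M_n^2$ with
\begin{equation}\label{comp}
-\frac12\sum_m\Big\{\E_{m-1}\big[\xi(\hG)^2-\xi(\hGo)^2\big]-\tr\hG^2+\tr(\hGo)^2\Big\}.
\end{equation}
By Lemma~\ref{lemq}(a), \eqref{diag} and \eqref{sums}, this equals $\mm(z)+o_P(\sigma)$. As in the last proof, the steps with $k>Ld$ contribute at most $C\sigma L^{-1/2}$ in $L^1$ to either sum. So we may restrict both sums to $k\le Ld$, with $L$ fixed.

There $\sum\E\varrho^2=O(1)$. We have $\omega-1=\xi(\hG)+O(1/k)$, where the last term is known at time $m-1$. With \eqref{lind}, this gives $\max|\omega-\omega^\circ|=o_P(\sigma)$. Since $|\psi'(t)+t|\le C|t|^2$ for $1+t\in\HH$, we may replace the scalar $\psi(t)$ by $-t^2/2$ at a cost $o_P(\sigma)$.

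Replacing $\omega-1$ by $\xi(\hG)$ costs a martingale of variance at most $C\sum k^{-3}$ and a term $O(\sum k^{-2})$. Replacing $\tr\psi(\hG)$ by $-\frac12\tr\hG^2$ costs $O(\sum k^{-2})$. The same holds for $\Go$, and all these costs are $O_P(1/d)=o_P(\sigma)$.

It remains to replace $\xi(\hG)^2-\xi(\hGo)^2=\gamma_m\xi(\hG+\hGo)$ by its conditional mean. The parts with $|\gamma_m|\le\ep\sigma$, once centred, form a martingale of variance at most $C_L\ep^2\sigma^2$. The other parts have total $L^1$ norm $o(\sigma)$, by \eqref{lind} and the Cauchy--Schwarz inequality. Let $\ep\to0$.
\end{proof}

We now prove Theorem~\ref{thm1}(a). By Lemma~\ref{lemu} and Montel's theorem, we may assume that the functions $\mm_i/\sigma_i$ and $\cc_{ij}/(\sigma_i\sigma_j)$ converge locally uniformly off $\R$. By Theorem~\ref{thmtight} and Cauchy's formula, the holomorphic processes $M_n/\sigma$ are tight on compact subsets of $\C\setminus\R$. By Theorems~\ref{thmfidi} and~\ref{thmmean}, they converge jointly to Gaussian processes with the limiting means and covariances.

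Let $g$ be a smooth compactly supported extension of $f'$ to $\C$ with $\bar\partial g=O(|\im z|^r)$ for every $r$. Stokes' formula gives
\[
\langle f,\phi\rangle=\frac1\pi\int_\C\bar\partial g(z)\,\phi(z)\,d^2z .
\]
Apply this to $I_\Omega M_n/\sigma$. By Theorem~\ref{thmtight}, the strip $|\im z|<\eta_0$ contributes $O(\eta_0)$ in $L^1$, uniformly in $n$. By Lemma~\ref{lemu}, the same bound holds for the normalised means and covariances. Letting $\eta_0\to0$ and then $\PP(\Omega)\to1$ proves (a).

For (b), Lemma~\ref{lemu} shows that $\phi_n^0$, $\mm$ and $\cc$ are holomorphic across $\{x\in\R:|x|>R_0\}$. Take a smooth $f\ge0$ that vanishes on $[-R_0-1,R_0+1]$ and equals $1$ outside $[-R_0-2,R_0+2]$. Its centring, mean and variance are zero. By (a), $\sum_jf(\lambda_j)\to0$ in probability, so $R=R_0+2$ works. A general smooth $f$ can then be cut off outside $[-R,R]$. \qed

\section{Proof of Theorem \ref{thm2}}\label{pf2}

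We apply Theorem~\ref{thm1} to all but a few rows of $\X$, and show that the remaining rows can be made Gaussian.

For $d\le L\le n$, let $\X_L$ be $\X$ with its last $L-d$ rows replaced by zero, and let $\Pi_L$ be the projection on the last $L-d$ coordinates. Let $U_L$ be the Moore--Penrose inverse of $\X_L$, and put
\[
B_L=U_L^*U_L,\qquad P_L=I-U_L\X_L,\qquad Q_L=U_LAU_L^* .
\]
Then $Q_d$ has the same non-zero eigenvalues as $S^{-1}T$. Let $y^*$ be row $j=n-L+1$ of $\X$, and put $r_L=y^*P_Ly$ and $a=e_j-U_L^*y$. As long as the $r_L$ are positive,
\begin{equation}\label{rows}
P_{L-1}=P_L-\frac{P_Lyy^*P_L}{r_L},\qquad U_{L-1}=U_L+\frac{P_Lya^*}{r_L},\qquad B_{L-1}=B_L+\frac{aa^*}{r_L}.
\end{equation}
In particular $\operatorname{rank}P_L=L$, and $(I-P_{L'})U_L=U_{L'}$ for $L'\ge L$.

\subsection{Estimates along the rows}

\begin{lem}\label{lemrows}
\begin{enumerate}
\item[(a)] For fixed $L$, $\max_t(P_L)_{tt}\to0$ in probability.
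\item[(b)] $\lim_{\ep\to0}\limsup_n\PP(\min_{L>d}r_L/L<\ep)=0$. Hence $S$ is invertible with probability tending to one.
\item[(c)] Let $V_L=(L+1)B_L+\Pi_L$, and let $N\ge0$ be a function of $\X_L$. Then $\tr NB_d=O_P(\tr NV_L)$ as $n\to\infty$, uniformly in $L$ and $N$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\E'$ for the expectation over the row $y$. Run from $L=n$ down to a large fixed $L_0$ under the conditions $r_L\ge L/32$. By Lemma~\ref{lemq}(b), the run fails with probability at most $Ce^{-cL_0}$.

We have $(P_{L-1})_{tt}=(1-w)(P_L)_{tt}$, where $w=|v^*y|^2/r_L\in[0,1]$ for a unit vector $v$ in the range of $P_L$; put $w=0$ if $r_L=0$. The inequality $1/r\ge2/L-r/L^2$ and Lemma~\ref{lemq} give $\E'w\ge1/L-CL^{-3/2}$ and $\E'w^2\le C/L^2$. So $\E'(1-w)^2\le1-2/L+CL^{-3/2}$. By iteration, the expectation of $\sum_t(P_{L_0})_{tt}^2$ on survival is at most $CL_0^2/n$. Since $P_L\le P_{L_0}$ for $L\le L_0$ and $L_0$ is arbitrary, (a) follows.

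For fixed $L$, we have $r_L\ge|v^*y|^2$ for a unit vector $v$ in the range of $P_L$. By (a) and Lyapunov's theorem, $v^*y$ is asymptotically standard Gaussian. Together with the bound for $L>L_0$, this gives (b).

For (c), run under the conditions $r_L\ge\ep L$. We have $\E'a^*Na=N_{jj}+\tr NB_L$, and the $L^2$ norm of $a^*Na$ is at most a constant times this mean. Since $\chi/r_L\le1/L+|r_L-L|/(\ep L^2)$,
\[
\E'\chi\tr NV_{L-1}\le(1+C_\ep L^{-3/2})\tr NV_L+C_\ep N_{jj}.
\]
The terms $N_{jj}$ met from the starting index $L$ on sum to $\tr N\Pi_L\le\tr NV_L$. Apply Lemma~\ref{lemY} conditionally on $\X_L$, and use (b).
\end{proof}

\subsection{Reduction to Gaussian rows}

Put $\|Q\|_*=\|Q\|_2+|\tr Q|$. Since $|\check f'(x)|\le C|x|$ on bounded sets, the map $Q\mapsto f'(0)\tr Q+\tr\check f(Q)$ is Lipschitz for $\|\cdot\|_*$ on bounded sets of Hermitian matrices, uniformly in the dimension. So errors that are small in this norm may be neglected, provided the approximating matrices are tight in it. This tightness is shown in Section~\ref{ident}.

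\emph{Step 1.} Order the coordinates so that the last $\lfloor n^{1/3}\rfloor$ rows of $A$ have the smallest norms. Replace these rows and the matching columns by zero. The removed matrix $A'$ has rank at most $2n^{1/3}$ and $\|A'\|_2^2\le Cn^{-2/3}$, so $\|A'\|_1\to0$. By Lemma~\ref{lemrows}(c) with $L=n$,
\[
\|U_dA'U_d^*\|_1\le\tr|A'|B_d\to0
\]
in probability. The limits $\tau_r$ are unchanged. We may thus assume that $A\Pi_L=0$ for $L\le n^{1/3}$.

\emph{Step 2.} We claim that, as $n\to\infty$ and then $L\to\infty$,
\begin{equation}\label{lln}
\tr(LQ_L)^r\to\tau_r\quad\text{in probability, for each }r\ge1 .
\end{equation}
It suffices to prove this along every sequence $L=L_n\to\infty$ with $L\le n^{1/3}$, and we may assume $A\ne0$. Apply Theorem~\ref{thm1} to the first $n-L$ rows, with $L$ in place of $d$ and with the matrix $A/(\|A\|+\sigma)$. Assumption 3 holds because $L/n\to0$. Here $\|A\|\le C$ and $\sigma\le CL^{-1/2}$.

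By homogeneity, $\tr(LQ_L)^r$ is within $O_P(L^{-1/2})$ of its centring. The centring is the coefficient of $z^{-r}$ in $\tr K=\sum_{i\ge1}u^{-i}\tr A^i$. On a large fixed circle, \eqref{equ} gives $u=z+O(1/L)$. So this coefficient is $\tr A^r+O(1/L)$, which proves \eqref{lln}.

\emph{Step 3.} Let $d\le L\le L'\le n^{1/3}$. By \eqref{rows}, $\tr(Q_L-P_{L'}Q_LP_{L'})=\tr Q_{L'}$. By Lemma~\ref{lemrows}(c) with $N=AB_{L'}A$,
\[
\|(I-P_{L'})Q_L\|_2^2=\tr NB_L\le\tr NB_d=O_P\big((L'+1)\tr Q_{L'}^2\big).
\]
By \eqref{lln}, for fixed $L$ and as $n\to\infty$ and then $L'\to\infty$,
\begin{equation}\label{compress}
\|Q_L-P_{L'}Q_LP_{L'}\|_*\to0\quad\text{in probability.}
\end{equation}
In particular we may replace $Q_d$ by $P_LQ_dP_L$, and let $L\to\infty$ after $n\to\infty$.

\emph{Step 4.} Let $Y$ consist of the last $L-d$ rows of $\X$, and put $\mathcal W=YP_LY^*$. Write $\X=\X_L+EY$, where the columns of $E$ are the last $L-d$ coordinate vectors. Then
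\[
U_d=U_L+P_LY^*\mathcal W^{-1}(E^*-YU_L).
\]
Since $AE=0$ and $P_LU_L=0$, the matrix $P_LQ_dP_L$ has the same non-zero eigenvalues as
\begin{equation}\label{small}
\mathcal W^{-1/2}\,YQ_LY^*\,\mathcal W^{-1/2}.
\end{equation}

Fix $L$ and condition on $\X_L$, which is independent of $Y$. We may assume $\|Q_L\|_*\le1$, since by \eqref{lln} the probability of the opposite event vanishes in our iterated limit. Replace $Q_L$ by $P_{L'}Q_LP_{L'}$. By Lemma~\ref{lemq}(a), this changes $YQ_LY^*$ by at most $C_L\|Q_L-P_{L'}Q_LP_{L'}\|_*$ in conditional $L^2$ norm. By \eqref{compress}, the change is negligible, and the same is true for Gaussian $Y$.

After the replacement, both $\mathcal W$ and the quadratic form are polynomials with bounded coefficients in $YO$. Here the $L'$ columns of $O$ are an orthonormal basis of the range of $P_{L'}$, real if $\kappa=2$. By Lemma~\ref{lemrows}(a) and Lyapunov's theorem, $YO$ is asymptotically a Gaussian matrix. Letting $L'\to\infty$, we conclude that $Y$ may be replaced in \eqref{small} by an independent Gaussian matrix $g$.

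\subsection{Identification of the limit}\label{ident}

Since $P_LQ_L=0$, the Wishart matrix $gP_Lg^*$ is independent of $\mathcal H^L=g(LQ_L)g^*$. The law of $\mathcal H^L$ is invariant under orthogonal or unitary conjugation. So the spectrum of \eqref{small} has the same law as that of
\[
\mathcal M^L=\Big(\mathcal H^L_{ab}\big/\sqrt{\zeta^L_a\zeta^L_b}\Big)_{a,b\le L-d},
\]
with $(\zeta_a^L)$ independent of $\mathcal H^L$. By \eqref{lln} and the Laplace transform \eqref{laplace}, each fixed corner of $\mathcal M^L$ converges in law to that of $\mathcal M$.

We control the rest by interlacing, as in Vianna (2026). The sum $\sum_{a>R}1/\zeta_a^L$ is at most $L^{-1}$ times the trace of the inverse of a principal submatrix of $\Gamma\Gamma^*$ of size $L-d-R$. Each diagonal entry of this inverse is the reciprocal of a Gamma variable with shape $(d+R+1)/\kappa$ and scale $\kappa$. Hence, for every $q\ge1$ and all large $R$,
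\begin{equation}\label{tail}
\Big\|\sum_{a>R}1/\zeta_a^L\Big\|_{L^q}\le C_q/R .
\end{equation}
By Fatou's lemma the same bound holds for $(\zeta_a)$.

On the event that $\|LQ_L\|_*$ is bounded, the entries of $\mathcal H^L$ have bounded conditional second moments. Given $(\zeta_a^L)$, the part of $\mathcal M^L$ outside the $R\times R$ corner then has expected squared Frobenius norm at most
\[
C\sum_a\frac1{\zeta_a^L}\sum_{a>R}\frac1{\zeta_a^L}.
\]
The absolute values of its diagonal entries have expected sum at most $C\sum_{a>R}1/\zeta_a^L$. The same bounds hold for $\mathcal M$. They give the stated properties of $\mathcal M$ and the tightness of $\|\mathcal M^L\|_*$ in the iterated limit. Letting $R\to\infty$ proves the convergence.

Finally let $q=2d+2$. Apply the convergence to Gaussian data with $A=e_1e_1^*$. Then $\tr S^{-1}T$ is the reciprocal of a Gamma variable of shape $(d+1)/\kappa$ for every $n$, and so has an infinite $q$-th moment. The $\mathcal H_{aa}$ have all moments, so Minkowski's inequality forces $\E(\sum_a1/\zeta_a)^q=\infty$. By \eqref{tail}, $\E\zeta_1^{-q}=\infty$.

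For general $(\tau_r)$, the $\mathcal H_{aa}$ are independent, with mean $\tau_1$ and variance $\kappa\tau_2$. Hence
\[
\E\Big[\Big(\sum_a\frac{\mathcal H_{aa}}{\zeta_a}\Big)^2\,\Big|\,(\zeta_a)\Big]\ge\frac{\tau_1^2+\kappa\tau_2}{\zeta_1^2}.
\]
Jensen's inequality gives the last assertion of the theorem. \qed

\section{Some lemmas}\label{lemmas}

\begin{lem}\label{lemu}
Let Assumption 2 hold. Equation \eqref{equ} has a unique solution in $\C^+$. It is holomorphic in $z$, with $\im u\ge\eta$ and $|u-z|\le\sigma+\sigma^2/\eta$. For $t_1,t_2\in[0,1]$, the function $\theta=\frac1n\tr(I+t_1K_1)(I+t_2K_2)$ satisfies
\begin{equation}\label{theta}
|\theta|\le1-\frac d{n\La},\qquad|\partial_{t_i}\theta|\le\frac{\La\sigma_id}n,\qquad|\partial_{t_1}\partial_{t_2}\theta|\le\frac{\La\sigma_1\sigma_2d}n,
\end{equation}
where $\La=\La(z_1)\La(z_2)$. Consequently $|\mm|\le\La\sigma$ and $|\cc_{12}|\le\La\sigma_1\sigma_2$. If $\|A\|$ is bounded, then $\phi_n^0$, $\mm$ and $\cc$ extend holomorphically to $|z|>R_0$ in the variable attached to $A$, with $R_0$ independent of $n$.
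\end{lem}

\begin{proof}
The equation is equivalent to
\begin{equation}\label{equ2}
n/u=d/z+\tr(u-A)^{-1}.
\end{equation}
Let $a_j$ be the non-zero eigenvalues of $A$. Then $u$ is a fixed point of
\[
u\mapsto(n-\dim\ker A)\Big/\Big(d/z+\sum_j(u-a_j)^{-1}\Big).
\]
This map sends $\C^+$ into a disc tangent to $\R$ at $0$, and its second iterate has relatively compact range in $\C^+$. By the Schwarz--Pick lemma, the iterates converge to a unique fixed point. By Vitali's theorem, it is holomorphic in $z$.

With $v=1/u$, the equation reads $1/z=v-d^{-1}\sum_{r\ge1}v^{r+1}\tr A^r$ near $v=0$. Inverting gives $u=z-d^{-1}\tr A-\sigma^2/z+O(z^{-2})$. The Nevanlinna representation of $u$ is therefore
\[
u(z)=z-\frac{\tr A}d+\int\frac{\nu(dx)}{x-z},\qquad\nu\ge0,\quad\nu(\R)=\sigma^2 .
\]
This gives the bounds on $u$. It follows that $|\tr K|\le\La\sigma d$, $\|K\|_2\le\sigma\sqrt d/\eta$ and $\|K\|\le\La$. The imaginary part of \eqref{equ2} gives
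\[
1-\frac1n\|I+K\|_2^2=\frac{d\,\eta\,|u|^2}{n|z|^2\im u}\ge\frac{d\eta^2}{n|z|^2}.
\]
Convexity and the Cauchy--Schwarz inequality now yield \eqref{theta}, also with $K_2^\top$ in place of $K_2$. Differentiating $\log(1-\theta)$ in $t_1$ and $t_2$ bounds the logarithmic terms of $\mm$ and $\cc$. The terms with $\beta_{tj}$ are bounded by means of $\|K\|_2$.

If $\|A\|$ is bounded, then $|\tr A^r|/d\le C^r$. So the series can be inverted for $|z|>R_0$, uniformly in $n$. For large $R_0$, $u/z$ is close to $1$ there and $\|I+K\|_2^2\le n-d/2$. The last assertion follows.
\end{proof}

\begin{lem}\label{lemq}
Let $x$ be a vector with entries as in Assumption 1, and put $\xi(B)=x^*Bx-\tr B$ for non-random $B$.
\begin{enumerate}
\item[(a)] We have
\[
\E\xi(B)\xi(B')=\tr BB'+(\kappa-1)\tr BB'^\top+\sum_j\beta_jB_{jj}B'_{jj}.
\]
In particular $\E|\xi(B)|^2\le C\|B\|_2^2$ and $\E|x^*Bx|^2\le C\|B\|_1^2$. If $B$ has zero diagonal, then $\E|\xi(B)|^4\le C\|B\|_2^4$.
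\item[(b)] If $N\ge0$, $b\ge0$ and $\mu=b+\tr N$, then $\PP(b+x^*Nx<\mu/32)\le Ce^{-c\mu/\|N\|}$.
\end{enumerate}
\end{lem}

\begin{proof}
The identity in (a) follows by expansion; see (1.15) of Bai and Silverstein (2004). For the fourth moment, apply the Burkholder and Minkowski inequalities twice to each triangular part of $B$.

For (b) we may assume $\tr N\ge\mu/2$. Choose $M$ such that $\PP(|x_j|>M)\le\frac14$ and the variance of $x_j$ given $|x_j|\le M$ is at least $\frac12$. By Hoeffding's inequality, $\sum_{|x_j|\le M}N_{jj}\ge\frac12\tr N$ outside an event of probability at most $e^{-c\tr N/\|N\|}$.

Condition on the positions and values of the large entries. Then $\|N^{1/2}x\|$ is a convex, $\|N\|^{1/2}$-Lipschitz function of bounded independent variables, with second moment at least $\frac14\tr N$. By the inequality of Talagrand (1995), it differs from its $L^2$ norm by more than $t$ with probability at most $Ce^{-ct^2/\|N\|}$. Take $t=\frac14\sqrt{\tr N}$.
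\end{proof}

\begin{lem}\label{lemY}
Let $Y_m\ge0$ be adapted, with $\E_{m-1}Y_m\le(1+a_m)Y_{m-1}+c_m$, where $Y_0$ and $a_m,c_m\ge0$ are non-random. Put $M=(Y_0+\sum c_m)\prod(1+a_m)$. Then $\E Y_m\le M$ and $\PP(\max_mY_m>t)\le M/t$.
\end{lem}

\begin{proof}
The process $Y_m/\prod_{i\le m}(1+a_i)+\sum_{i>m}c_i$ is a non-negative supermartingale.
\end{proof}

\end{document}
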